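\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\qed}{\hspace*{\fill}\mbox{$\Box$}\medskip}
\newcommand{\Proof}{\noindent{\bf Proof:\ \ }}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\MST}{\mathrm{MST}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\core}{\mathrm{core}}

\begin{document}

\title{Metric TSP from Minimum Spanning Trees with Few Leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the four-thirds conjecture for the traveling salesman problem in
arbitrary metrics. Suppose that a minimum spanning tree has $k$ leaves, and
let $h$ be the total length of its $k$ longest edges. We show how to find, in
polynomial time, a tour of length at most $\frac23(\MST+\LP)+6h$, where $\LP$
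is the Held--Karp bound. Thus the conjecture holds up to a lower-order term
whenever $h=o(\LP)$, with no assumption on the form of the LP solution. The
main term is best possible for every limiting value of $\MST/\LP$.

With two leaves there is no error term, and the tree need not be minimum:
given any Hamiltonian path $P$, we find a tour of length at most
$\frac23(d(P)+\LP)$. The conjecture therefore holds exactly for every metric
with a Hamiltonian path of length at most $\LP$. We also prove it for every
metric of diameter at least $\LP/3$. These results extend theorems of Gupta
and of Iwata, Newman and Ravi on unweighted graphs to general metrics.
\end{abstract}

\section{Introduction}

An instance of metric TSP is a complete graph on a set $V$ of $n\ge3$
vertices, with edge lengths given by a metric $d$. A {\em tour} is a connected
spanning multigraph in which all degrees are even. Any tour can be shortcut to
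a Hamiltonian cycle of no greater length. We write $\OPT$ and $\MST$ for the
lengths of a shortest tour and of a minimum spanning tree, and we let
\[
\LP=\min\{d\cdot x:\ x\ge0,\ x(\delta(U))\ge2\text{ for all }
\emptyset\ne U\subsetneq V\}.
\]
This value equals the Held--Karp bound~\cite{GB}, and $\MST\le\LP\le\OPT$. The
{\em four-thirds conjecture} (see~\cite{Goe}) asserts that
$\OPT\le\frac43\LP$. We prove that if a minimum spanning tree has $k$ leaves
and its $k$ longest edges have total length $h$, then
\begin{equation}\label{eq:main}
\OPT\ \le\ \tfrac23(\MST+\LP)+6h.
\end{equation}
The right side is at most $(\frac43+o(1))\LP$ when $h=o(\LP)$. For example,
this is the case when the tree has $o(n)$ leaves and its edge lengths are
within a constant factor of one another. We do not prove the conjecture in
general.

\subsection{Background}

Wolsey~\cite{Wol} showed that the algorithm of Christofides~\cite{Chr} and
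Serdyukov~\cite{Ser} gives $\OPT\le\frac32\LP$. Karlin, Klein and Oveis
Gharan~\cite{KKO} lowered the factor by a very small constant, later increased
to about $10^{-34}$~\cite{GKL}. With general edge lengths, the factor $4/3$
has been reached under strong assumptions on an optimal LP solution. It is
known for half-integral triangle points~\cite{BC}, half-integral cycle-cut
points~\cite{JKW}, half-integral square points and their short-trail
generalization~\cite{Bha}, and points with at most $n+8$ positive entries
(see~\cite{VVBM} and the account in~\cite{Bha}). Our results allow the LP
solution to have any support and any denominators.

More is known for graph-TSP, where $d$ is the metric of an unweighted graph.
M\"omke and Svensson~\cite{MS} introduced the idea of correcting parity by
deleting edges as well as adding them, and obtained $4/3$ for subcubic graphs.
For all graphs, the factor $7/5$ of Seb\H{o} and Vygen~\cite{SV} was recently
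improved to $89/64$ by Gupta, Sohrabi and Tun\c{c}el~\cite{GST}.

Our starting point is the work of Iwata, Newman and Ravi~\cite{INR}. They
obtain a tour of length at most $4n/3$ from a spanning tree together with a
{\em Steiner cycle}, a simple cycle through the odd-degree vertices of the
tree. This reproves a theorem of Gupta~\cite{Gup} on 2-connected graphs with a
Hamiltonian path. They go on to ask what a spanning tree with $k$ leaves
implies, and show the bounds $4n/3$ for $2(k-1)$-connected graphs and
$4n/3+2k/3$ for depth-first-search trees of 2-connected graphs. These
arguments compare a number of edges with a number of vertices, so they depend
on unit lengths.

\section{Chains}\label{sec:chains}

Fix a minimum spanning tree $T$ with $k$ leaves, and root it at a leaf. We
write $T[u,v]$ for the path in $T$ between $u$ and $v$. A {\em junction} is a
vertex whose degree in $T$ is not two. The junctions divide $T$ into at most
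$2k-3$ paths, which we call {\em segments}. The vertices and edges of a
segment are ordered by $<$, going away from the root.

A {\em link} is any pair $f=uv$ of distinct vertices, possibly an edge of $T$.
It {\em covers} the edges of $T_f=T[u,v]$. It is {\em local} if both its ends
lie on one segment, and {\em global} otherwise. Since $T$ is minimum,
\begin{equation}\label{eq:mst}
d(e)\le d(f)\quad\text{whenever $f$ covers $e$.}
\end{equation}

\begin{definition}
A {\em chain} on a segment $P$ consists of links $f_i=u_iv_i$
$(1\le i\le m)$ with $u_i<v_i$ on $P$, and edges $e_1<\dots<e_{m-1}$ of $P$,
such that $e_i$ is covered by both $f_i$ and $f_{i+1}$. Its {\em ends} are
$u_1$ and $v_m$, and its {\em value} is $\sum_i d(f_i)-\sum_i d(e_i)$.
\end{definition}

Chains are weighted relatives of the vines used in the study of long
cycles~\cite{BL}. A chain whose links and edges all have unit length has value
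one, however many links it has. By~(\ref{eq:mst}), every chain has positive
value, and the value does not increase if we remove $f_1$ and $e_1$, or $f_m$
and $e_{m-1}$.

For a local link $g$, let $c(g)$ be the least value of a chain with the same
ends as $g$. Among the chains attaining it, fix one with the fewest links,
call it {\em the chain of $g$}, and let $m(g)$ be its number of links. It can
be found by a shortest path computation in an acyclic digraph whose nodes are
the candidates for the edges $e_i$. For a global link put $c(g)=d(g)$ and
$m(g)=1$. In all cases $0<c(g)\le d(g)$.

\begin{definition}
A {\em fractional cover} assigns a weight $\omega_g\ge0$ to each link so that
every edge of $T$ is covered by links of total weight at least one. We let
$\kappa$ be the minimum of $\sum_g c(g)\omega_g$ over all fractional covers.
\end{definition}

\subsection{Our Approach}

Put weight $1/3$ on each edge of $T$ and weight $\frac23\omega_g$ on each link
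of a fractional cover. This is a fractional parity correction for $T$; the
same weights underlie~\cite{MS} and the initial point of~\cite{GST}. But it
pays the full length of every link, which is too much. The purpose of a chain
is to recover the lengths of the edges $e_i$ by sometimes deleting them from
the tree. In~\cite{MS}, a deletable tree edge shares a vertex with the edge
that replaces it, and the two have equal length. Here neither is true, and
deletions made for different chains could disconnect the tour. We prevent this
by choosing the cover so that any two chains that could interfere cross a
common cut, which the parity correction crosses only once.

It remains to show that $\kappa$ is not much more than $\LP-\MST$. We do this
with a lower bound on $\LP$ that charges for the spanning tree and for a dual
solution of the covering problem at the same time. The number of leaves
matters only in this second step.

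\subsection{Overview of our Results}

In Section~\ref{sec:round}, we turn an optimal fractional cover into a tour of
length at most $\frac43\MST+\frac23\kappa$. Section~\ref{sec:path}, which can
be read independently, treats Hamiltonian paths by a weighted form of the
Steiner cycle argument. In Section~\ref{sec:leaves}, we bound $\kappa$ and
prove~(\ref{eq:main}), our main result (Theorem~\ref{thm:main}).
Section~\ref{sec:tradeoff} shows that its main term cannot be improved. In
Section~\ref{sec:discussion}, we return to the question that
closes~\cite{INR}.

\section{TSP Tours from Chains}\label{sec:round}

\begin{theorem}\label{thm:round}
For every metric and every minimum spanning tree $T$, we can find in
polynomial time a tour of length at most $\frac43\MST+\frac23\kappa$.
\end{theorem}

Let $S$ be the set of odd-degree vertices of $T$. An {\em $S$-join} is an edge
set whose odd-degree vertices are exactly $S$. Call $U\subset V$ {\em odd} if
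$|U\cap S|$ is odd, or equivalently if $T$ has an odd number of edges in
$\delta(U)$. By a theorem of Edmonds and Johnson~\cite{EJ}, a nonnegative
vector $z$ on the edges of a multigraph that satisfies $z(\delta(U))\ge1$ for
all odd $U$ dominates a convex combination of $S$-joins. Throughout, we
identify edges and multigraphs with their incidence vectors.

\subsection{Choosing the Cover}

Among the optimal fractional covers, let $\omega$ minimize
$\sum_g m(g)\omega_g$. A link $g$ is {\em active} if $\omega_g>0$, and
{\em compound} if it is active and $m(g)\ge2$. An edge of $T$ is {\em tight}
if the links covering it have total weight exactly one.

\begin{lemma}\label{lem:tight}
Every active link covers a tight edge, so $\omega\le1$. Moreover, the chain of
a compound link has the following properties.
\begin{itemize}
\item[(i)] The link $f_i$ covers no $e_j$ with $j\notin\{i-1,i\}$.
\item[(ii)] We have $u_1<u_2$ and $v_{m-1}<v_m$, and each of $T[u_1,u_2]$ and
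$T[v_{m-1},v_m]$ contains a tight edge.
\end{itemize}
\end{lemma}

\Proof If an active link covered no tight edge, we could lower its weight.

If (i) fails, then $f_i$ covers $e_{i+1}$ or $e_{i-2}$. In the first case
remove $e_i$ and $f_{i+1}$, and in the second remove $e_{i-1}$ and $f_{i-1}$.
We get a chain with the same ends, fewer links and, by~(\ref{eq:mst}), no
greater value. This is a contradiction.

For (ii), let $g=u_1v_m$ be the compound link and let $g'=u_2v_m$. Removing
$f_1$ and $e_1$ shows that $c(g')\le c(g)$, and that $m(g')<m(g)$ in case of
equality. If $g'$ covered all the tight edges covered by $g$, we could move a
little weight from $g$ to $g'$, contrary to the choice of $\omega$. Hence
$u_1<u_2$ and $T[u_1,u_2]$ contains a tight edge. The other end is symmetric.
\qed

For a compound link $g$, let $\core(g)$ be the shortest subpath of $T_g$ that
contains all the tight edges of $T_g$. Its first and last edges are tight.

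\begin{lemma}\label{lem:core}
If $g$ is compound and an active link $g'$ covers an edge of $\core(g)$, then
$g$ and $g'$ cover a common tight edge.
\end{lemma}

\Proof This is clear if $g'$ covers the first or the last edge of the core.
Otherwise $T_{g'}$ lies within the core, whose interior vertices have degree
two in $T$. Then any tight edge covered by $g'$ will do. \qed

\subsection{Replacing a Chain by Three Edges}

Let $g=ab$ be compound, with $a<b$, and let $\core(g)=T[a',b']$ with $a'<b'$.
By Lemma~\ref{lem:tight}(ii), its chain satisfies $a\le a'<u_2$ and
$v_{m-1}<b'\le b$. In particular, every $e_i$ lies in the core. Removing
$e_1,\dots,e_{m-1}$ splits $T_g$ into paths $M_1,\dots,M_m$, in this order.
Put $v_0=a'$ and $u_{m+1}=b'$. By Lemma~\ref{lem:tight}, both $v_{i-1}$ and
$u_{i+1}$ lie on $M_i$, for $1\le i\le m$. They may coincide or come in either
order. Let $R_i=T[v_{i-1},u_{i+1}]$. These paths are disjoint, lie in the
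core, and avoid the edges $e_j$.

The link $f_1$ joins $M_1$ to $M_2$, and for $1<i<m$ the link $f_i$ joins
$M_{i-1}$ to $M_{i+1}$. Therefore
\begin{equation}\label{eq:conn}
T_g-\textstyle\sum_i e_i+\sum_i f_i\quad\text{connects all the vertices of }T_g.
\end{equation}

Consider the two walks $f_1R_2f_3R_4\cdots$ and $R_1f_2R_3f_4\cdots$, which
start at $a$ and at $a'$. Together they use each $f_i$ and each $R_i$ once.
Shortcut them to single edges $q_g$ and $q'_g$. These edges are $ab$ and
$a'b'$ if $m$ is odd, and $ab'$ and $a'b$ if $m$ is even. Next define the
integer vector
\[
\Delta_g=\sum_i f_i+\core(g)-\sum_i R_i-2\sum_i e_i .
\]
Adding $\Delta_g$ to $T$ inserts the links $f_i$, deletes the edges $e_i$, and
doubles the other edges of the core that are in no $R_i$. Modulo two,
$\Delta_g$ is the sum of the two walks and the core, so it has odd degree
exactly at $a$ and $b$. We have $d(\Delta_g)\ge c(g)>0$, and the triangle
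inequality gives
\begin{equation}\label{eq:three}
d(\Delta_g)+d(q_g)+d(q'_g)\ \le\ d(\core(g))+2c(g).
\end{equation}

For each compound link $g=ab$, add to the complete graph a new edge $\sigma_g$
between $a$ and $b$, with cost $d(\Delta_g)$. We call it a {\em switch}.
Ordinary edges keep their lengths as costs. On this multigraph, define $z$ by
\begin{equation}\label{eq:z}
3z=T+2\sum_{g\text{ not compound}}\omega_g\,g
+\sum_{g\text{ compound}}\omega_g\bigl(\sigma_g+q_g+q'_g-\core(g)\bigr).
\end{equation}
By~(\ref{eq:three}), the cost of $z$ is at most $\frac13\MST+\frac23\kappa$.

\subsection{Correcting the Parity}

\begin{lemma}\label{lem:join}
We have $z\ge0$, and $z(\delta(U))\ge1$ for every odd set $U$.
\end{lemma}

\Proof We first write $3z$ as an expectation. For a segment $P$, consider the
active links that cover some edge of $P$. Each covers an interval of $P$,
interval matrices are totally unimodular, and $0\le\omega\le1$. So there is a
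random set $F_P$ of these links that always covers $P$ and contains each $g$
with probability $\omega_g$. A tight edge of $P$ is covered once in
expectation, and hence exactly once in every outcome. By
Lemma~\ref{lem:core},
\begin{equation}\label{eq:alone}
\text{no link of $F_P$ covers an edge in the core of another link of $F_P$.}
\end{equation}
Form a multigraph $H_P$ from $P$ as follows. For each compound $g\in F_P$,
replace the edges of $\core(g)$ by $\sigma_g$, $q_g$ and $q'_g$. Then add two
copies of every other local link in $F_P$. We have
\begin{equation}\label{eq:exp}
3z=\sum_P{\mathbb E}[H_P]+2\sum_{g\text{ global}}\omega_g\,g,
\end{equation}
which shows that $z\ge0$.

It is convenient to compare $H_P$ with a simpler graph. Call a vertex of $P$
{\em visible} if it is not interior to the core of a link in $F_P$. Let $P^*$
be the path through the visible vertices in order, so that each of these cores
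becomes a single edge. By~(\ref{eq:alone}), if $g\in F_P$ covers an edge of
$P$, then each end of that edge is visible, unless it is interior to the core
of $g$ itself. In particular, any end of $g$ that lies on $P$ is visible. Let
$H_P^*$ consist of $P^*$ and two copies of every local link in $F_P$. We claim
that for all $U$,
\begin{equation}\label{eq:compare}
|\delta_{H_P}(U)|\ \ge\ \min\{3,|\delta_{H^*_P}(U)|\}.
\end{equation}
The two graphs differ only at compound links $g=ab$ with $m(g)$ even, where
$H_P$ has the pair $ab',a'b$ in place of the pair $ab,a'b'$. The numbers of
edges that these pairs have in $\delta(U)$ are of equal parity. So the first
pair has fewer only if $U$ separates $\{a,b'\}$ from $\{a',b\}$. In that case
$T[a,a']$, $T[b',b]$ and $\sigma_g$ all cross the cut, and all belong to $H_P$
by~(\ref{eq:alone}). This proves~(\ref{eq:compare}).

Now let $U$ be odd. Then $U$ separates the two ends of an odd number of
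segments. For each such segment $P$, the path $P^*$ crosses the cut, so
$|\delta_{H_P}(U)|\ge1$. If there are three or more such segments, we are done
by~(\ref{eq:exp}).

Suppose there is just one, $P_0$. Removing its edges and interior vertices
from $T$ leaves two trees $T_1$ and $T_2$, where all junctions of $T_1$ are in
$U$ and no junction of $T_2$ is. Call a vertex {\em misplaced} if it is in
$T_1$ but not in $U$, or in both $T_2$ and $U$. Among the active global links
that cover an edge of $P_0$, let $A$ be the set of those in $\delta(U)$, and
let $B$ be the set of those with a misplaced end. We bound two contributions
to~(\ref{eq:exp}).

\begin{itemize}
\item[(i)] {\em The segment $P_0$.} Suppose that $F_{P_0}$ contains no link of
$A\cup B$. We show that $H^*_{P_0}$ has at least three edges in the cut. The
path $P_0^*$ crosses the cut an odd number of times, so we may assume that it
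crosses at a single edge $e^*$. Some $g\in F_{P_0}$ covers the edge or the
core that $e^*$ represents. The ends of $g$ are on opposite sides of $e^*$,
and each is either visible on $P_0$ or belongs to $T_1\cup T_2$. So $g$ is in
$\delta(U)$ or has a misplaced end. As $g\notin A\cup B$, it must be local,
and then its two copies cross the cut. By~(\ref{eq:compare}),
\[
{\mathbb E}|\delta_{H_{P_0}}(U)|\ \ge\ 1+2\max\{0,\,1-\omega(A)-\omega(B)\}.
\]

\item[(ii)] {\em The other segments.} For $P\ne P_0$, let $B_P$ be the set of
links in $B$ with a misplaced end on $P$, and suppose that it is not empty.
Let $o$ be the end of $P$ nearer to $P_0$, and let $p$ be the nearest to $o$
of these misplaced ends. Every link of $B_P$ covers $T[o,p]$. Since $U$
separates $p$ from both ends of $P$, we have $|\delta_{H_P}(U)|\ge2$ whenever
$p$ is visible.

If $p$ is not always visible, then it is interior to some core, and so
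$T[o,p]$ contains a tight edge. In this case $F_P$ never contains two links of
$B_P$. It therefore contains one with probability $\omega(B_P)$, and when it
does, $p$ is visible. In either case, $p$ is visible with probability at least
$\min\{1,\omega(B_P)\}$. The sets $B_P$ have union $B$, so
\[
\sum_{P\ne P_0}{\mathbb E}|\delta_{H_P}(U)|\ \ge\ 2\min\{1,\omega(B)\}.
\]
\end{itemize}
The last sum in~(\ref{eq:exp}) contributes at least $2\omega(A)$. These three
bounds add up to at least $3$. \qed

\noindent{\bf Proof of Theorem~\ref{thm:round}:\ \ }
For a tight edge $e$, let $U_e$ be a component of $T-e$. This is an odd set.
If a compound link $g$ covers $e$, then $e\in\core(g)$ and each of $\sigma_g$,
$q_g$, $q'_g$ is in $\delta(U_e)$. If it does not, then neither these edges
nor the core meet $\delta(U_e)$. So~(\ref{eq:z}) gives
$3z(\delta(U_e))=1+2=3$.

By Lemma~\ref{lem:join}, $z$ dominates a convex combination of $S$-joins. Each
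of them crosses $\delta(U_e)$ at least once, and hence exactly once, for every
tight $e$. As costs are nonnegative, some $S$-join $J$ with this property
costs no more than $z$. We can find one by a minimum-cost $S$-join
computation, after charging each edge a large constant for every such cut that
it crosses.

Add $J$ to $T$, replacing each switch $\sigma_g\in J$ by $\Delta_g$. All
degrees become even, and the total length is at most
$\frac43\MST+\frac23\kappa$. If $\sigma_g$ and $\sigma_{g'}$ are distinct
switches in $J$, then $g$ and $g'$ cover no common tight edge. By
Lemma~\ref{lem:core}, no edge deleted by $\Delta_{g'}$ lies in $T_g$. So no
edge is deleted twice, and by~(\ref{eq:conn}) the ends of each deleted edge
remain connected. The result is a tour. \qed

\section{Metrics with a Short Hamiltonian Path}\label{sec:path}

In an unweighted graph, a simple cycle can be extended to a connected spanning
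subgraph with just $n$ edges. This is what makes a Steiner cycle useful
in~\cite{INR}. The next lemma is a weighted substitute for the case of two
required vertices.

\begin{lemma}\label{lem:steiner}
For any distinct $s,t\in V$, we can find in polynomial time a closed walk $C$
through $s$ and $t$ and a multiset of edges $F$, such that $C+F$ is connected
and spanning and $d(C)+d(F)\le\LP$.
\end{lemma}

\Proof We use the following theorem of Frank~\cite{Fra}. Let $s$ be a vertex
of a digraph, and let $\pi$ be a nonnegative integer function on the nonempty
subsets of $V\setminus\{s\}$ such that
$\pi(U)+\pi(U')\le\pi(U\cap U')+\pi(U\cup U')$ whenever
$U\cap U'\ne\emptyset$. Then the polyhedron
\[
\{\xi\ge0:\ \xi(\delta^{\rm in}(U))\ge\pi(U)\text{ for all }
\emptyset\ne U\subseteq V\setminus\{s\}\}
\]
is integral. We apply it to the complete digraph with $\pi(U)=1+|U\cap\{t\}|$,
for which the condition holds with equality.

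Let $x$ be an optimal LP solution. With capacities $x$ there is a flow
$\varphi$ of value two from $s$ to $t$, which we write so that
$\varphi(u,v)=-\varphi(v,u)$. Put $\xi(u,v)=\frac12(x_{uv}+\varphi(u,v))\ge0$.
(A similar shift is used in~\cite{GM} to move the root of a bidirected
relaxation.) Then $\xi$ has cost $\LP$, and for $s\notin U\ne\emptyset$,
\[
\xi(\delta^{\rm in}(U))=\tfrac12x(\delta(U))+|U\cap\{t\}|\ \ge\ \pi(U).
\]
So an optimal vertex of the polyhedron is a directed multigraph of length at
most $\LP$. It can be found in polynomial time, since the constraints can be
separated by minimum cuts. In this multigraph every vertex is reachable from
$s$, and by Menger's theorem there are two arc-disjoint paths from $s$ to $t$.
Ignoring directions, let $C$ consist of these two paths and let $F$ consist of
the remaining edges. \qed

\begin{theorem}\label{thm:path}
In any metric, we can find in polynomial time a tour of length at most
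$2\LP-2\max_{s,t}d(s,t)$. Given a Hamiltonian path $P$, we can also find a
tour of length at most $\frac23(d(P)+\LP)$.
\end{theorem}

\Proof For any $s$ and $t$, Lemma~\ref{lem:steiner} gives the tour $C+2F$, of
length at most $2\LP-d(C)\le2\LP-2d(s,t)$. This proves the first claim. Now
let $s$ and $t$ be the ends of $P$. Then $P+st$ is another tour, and the
shorter of the two has length at most
\[
\tfrac13\bigl(2\LP-2d(s,t)\bigr)+\tfrac23\bigl(d(P)+d(s,t)\bigr)
=\tfrac23(d(P)+\LP).
\]
\qed

\begin{corollary}
We have $\OPT\le\frac43\LP$ if the diameter is at least $\LP/3$, or if some
Hamiltonian path has length at most $\LP$. The latter holds in particular when
some minimum spanning tree is a path.
\end{corollary}

\section{Metrics with a $k$-Leaf Minimum Spanning Tree}\label{sec:leaves}

We now compare $\kappa$ with $\LP-\MST$. For a link $f$ and an edge
$e\in T_f$, let $T_{f,e}$ be the set of edges of $T_f$ that are not on the
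path from the root to the lower end of $e$. Note that $e\notin T_{f,e}$.

\begin{lemma}\label{lem:lower}
Let $y\ge0$ be a vector on the edges of $T$. Suppose that for every link $f$
and every $e\in T_f$,
\begin{equation}\label{eq:dual}
y(T_f)\le d(f)\qquad\text{and}\qquad d(e)+y(T_{f,e})\le d(f).
\end{equation}
Then $\LP\ge\MST+y(T)$.
\end{lemma}

\Proof Draw $T$ with each edge $e$ as an interval of length $y(e)$, and attach
an infinite ray above the root. Let $I(e)$ be the path of length $d(e)$ in
this drawing that starts at the lower end of $e$ and goes upward. Since
$y(e)\le d(e)$, it contains the drawing of $e$. So the union of all the paths
$I(e)$ has measure at least $y(T)$.

For a link $f$, let $I_f$ be the union of $I(e)$ over $e\in T_f$. It consists
of the drawing of $T_f$ and a path going upward from the top vertex of $T_f$.
The length of that path is the largest of zero and the numbers
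$d(e)-y(T_f\setminus T_{f,e})$. By~(\ref{eq:dual}), the measure of $I_f$ is at
most $d(f)$.

Let $x$ be a feasible LP solution. For a point $\lambda$ of the drawing, let
$E_\lambda=\{e\in T:\lambda\in I(e)\}$, and suppose that this set is not
empty. Then $T-E_\lambda$ has $|E_\lambda|+1\ge2$ components, and a link $f$
joins two different components exactly when $\lambda\in I_f$. Adding the cut
constraints of the components and dividing by two gives
\[
\sum_{f:\ \lambda\in I_f}x_f\ \ge\ |E_\lambda|+1.
\]
Integrate over all such $\lambda$. The left side gives at most $d\cdot x$, and
the right side gives at least $\sum_{e\in T}d(e)+y(T)$. \qed

\begin{lemma}\label{lem:kappa}
If every edge of $T$ has length at most $W$, then
$\kappa\le\LP-\MST+3(2k-3)W$.
\end{lemma}

\Proof By LP duality there is a vector $y\ge0$ with $y(T)=\kappa$ and
$y(T_g)\le c(g)$ for every link $g$. We construct a vector $y'\ge0$ that
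satisfies~(\ref{eq:dual}) and has $y'(P)\ge y(P)-3W$ on every segment $P$. The
claim then follows from Lemma~\ref{lem:lower}.

Fix a segment $P$. Number its vertices $0,1,\dots,N$ in order, let $t_p$ be
the edge between $p-1$ and $p$, and let $Y(p)=y(T[0,p])$. For $1\le p\le N$
define
\[
\tau(p)=\min\{Y(a)+c(ab):\ 0\le a<p\le b\le N\}.
\]
Dual feasibility and the choice $ab=t_p$ give
\begin{equation}\label{eq:tau1}
Y(p)\le\tau(p)\le Y(p-1)+d(t_p).
\end{equation}
We claim that if a local link $f$ covers $t_p$ and $t_{p'}$, where $p<p'$,
then
\begin{equation}\label{eq:tau2}
\tau(p')\le\tau(p)+d(f)-d(t_p).
\end{equation}
Take the chain of a link $ab$ attaining $\tau(p)$. Let $i$ be the least index
with $e_i\ge t_p$, or $i=m$ if there is none. Then $f_i$ covers $t_p$. Cut off
the chain after $f_i$, which does not increase its value, and append the edge
$t_p$ and the link $f$. The new chain starts at $a$ and ends at or after $p'$.
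This proves~(\ref{eq:tau2}).

Let $\rho(0)=0$ and $\rho(p)=\max_{1\le j\le p}\tau(j)$. This function is
nondecreasing. From~(\ref{eq:tau1}) we get
\begin{equation}\label{eq:rho1}
Y(p)\le\rho(p)\le Y(p)+W .
\end{equation}
From~(\ref{eq:mst}), (\ref{eq:tau1}) and~(\ref{eq:tau2}) we get, for every
local link $f=uv$ with $u<p\le v$,
\begin{equation}\label{eq:rho2}
\rho(p)-\rho(p-1)\le d(t_p),\qquad \rho(v)-\rho(p)\le d(f)-d(t_p).
\end{equation}

If $Y(N)\le3W$, set $y'=0$ on $P$. Otherwise let $\rho'(p)$ be the point of
the interval $[2W,\,Y(N)-W]$ nearest to $\rho(p)$, and set
$y'(t_p)=\rho'(p)-\rho'(p-1)$. In this case $y'(P)=Y(N)-3W$. In both cases
$0\le y'(t_p)\le\rho(p)-\rho(p-1)$, and~(\ref{eq:rho1}) shows that every
initial or final subpath $Q$ of $P$ satisfies
\begin{equation}\label{eq:trim}
y'(Q)\le\max\{0,\,y(Q)-W\}.
\end{equation}
Having done this on every segment, we check~(\ref{eq:dual}) for $y'$ and a
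link $f$.
\begin{itemize}
\item[(i)] {\em The link $f=uv$ is local,} with $u<v$. For $e=t_p$ we have
$T_{f,e}=T[p,v]$, so the second inequality of~(\ref{eq:dual}) follows
from~(\ref{eq:rho2}). The first follows by taking $p=u+1$ and using
$y'(t_p)\le d(t_p)$.
\item[(ii)] {\em The link $f$ is global.} If $y'(T_f)=0$, we need
only~(\ref{eq:mst}). Otherwise, note that $T_f$ is an edge-disjoint union of
initial and final subpaths of segments. By~(\ref{eq:trim}),
$y'(T_f)\le y(T_f)-W\le d(f)-W$. As $d(e)\le W$, both inequalities hold.
\end{itemize}
\qed

\begin{theorem}\label{thm:main}
Let $T$ be a minimum spanning tree of an arbitrary metric. Suppose that $T$
has $k$ leaves and that its $k$ longest edges have total length $h$. Given
$T$, we can find in polynomial time a tour of length at most
$\frac23(\MST+\LP)+6h$.
\end{theorem}

\Proof If all edges of $T$ have length at most $W$, then
Theorem~\ref{thm:round} and Lemma~\ref{lem:kappa} give a tour of length at
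most
\begin{equation}\label{eq:W}
\tfrac23(\MST+\LP)+4kW.
\end{equation}
We reduce to this case with $W=h/k$. Fewer than $k$ edges of $T$ are longer
than $W$, so their total length is at most $h$. For each such edge $e$, add a
new path between its ends, made of $\lceil d(e)/W\rceil$ equal edges of total
length $d(e)$. This adds at most $k$ vertices. Take the shortest path metric
of the resulting graph; the distances within $V$ do not change.

Replacing the long edges of $T$ by these paths gives a spanning tree with $k$
leaves, length $\MST$, and no edge longer than $W$. Every other edge of the
graph still satisfies~(\ref{eq:mst}), so this tree is minimum in the graph,
and hence in its metric. Giving each new edge the value two extends any LP
solution, so $\LP$ grows by at most $2h$. We apply~(\ref{eq:W}) and shortcut
the new vertices. The tour has length at most
$\frac23(\MST+\LP+2h)+4h$. \qed

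\subsection{Graphs Containing a Spanning Tree with $k$ Leaves}

In an unweighted graph every spanning tree is minimum, so
Theorem~\ref{thm:main} applies with $h=k$. For 2-connected graphs we can bound
$\kappa$ directly. This gives the bound $4n/3+O(k)$ without the assumptions of
high connectivity or of depth-first search made in~\cite{INR}.

\begin{corollary}
If an unweighted 2-vertex-connected graph $G$ has a spanning tree $T$ with $k$
leaves, then it has a tour of length at most $4n/3+4k$.
\end{corollary}

\Proof By Theorem~\ref{thm:round}, it suffices to cover each segment with
three links of $c$-cost at most one. Number the segment as above. Take an edge
of $G$ that covers a longest possible initial subpath $T[0,\alpha]$, and one
that covers a longest possible final subpath $T[\beta,N]$. If
$\beta\le\alpha+1$, at most one tree edge is left, and it covers itself.
Otherwise, for each $p$ with $\alpha<p<\beta$, the graph $G-p$ is connected,
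so some edge of $G$ covers both $t_p$ and $t_{p+1}$. By the choice of $\alpha$
and $\beta$, it covers neither $t_1$ nor $t_N$, so it is local. These edges,
with $t_{\alpha+2},\dots,t_{\beta-1}$, form a chain of value one. The link
joining its ends covers $T[\alpha,\beta]$. \qed

\section{Tradeoff Between Tree Length and Integrality Ratio}\label{sec:tradeoff}

The ratio $\MST/\LP$ always lies between $1/2$ and $1$. When $h$ is
negligible, it determines the worst case of $\OPT/\LP$.

\begin{corollary}
Let $\frac12\le\gamma\le1$. Over all sequences of metrics and minimum spanning
trees with $h/\LP\to0$ and $\MST/\LP\to\gamma$, the largest possible value of
$\limsup\OPT/\LP$ is $\frac23(1+\gamma)$.
\end{corollary}

\Proof The upper bound is Theorem~\ref{thm:main}. For the lower bound, take
the standard example of two vertices joined by three internally disjoint
paths, each with $\ell\ge2$ unit edges. This graph has a Hamiltonian path. At
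one end of it, attach a pendant path with $r$ unit edges. The extended
Hamiltonian path is a minimum spanning tree, with $\MST=3\ell+r-2$ and $h=2$.
The values one on the three paths and two on the pendant path show that
$\LP\le3\ell+2r$.

Consider a tour made of edges of the graph. It uses each pendant edge a
positive even number of times. Along each of the three paths its
multiplicities have constant parity, and on at least one path they are even.
An even path costs at least $2\ell-2$ and an odd path at least $\ell$. Hence
$\OPT\ge4\ell+2r-2$. Together with Theorem~\ref{thm:path}, this gives
$\OPT=4\ell+2r-O(1)$ and $\LP=3\ell+2r-O(1)$. Now let $\ell$ and $r$ grow so
that $(3\ell+r)/(3\ell+2r)\to\gamma$. \qed

\section{Discussion}\label{sec:discussion}

Iwata, Newman and Ravi end by asking whether every graph with $\LP=n$ has a
spanning tree whose odd-degree vertices lie on one simple cycle. The answer is
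no, which is one reason to work with covers instead of a single cycle. Let
$\Gamma$ be the Petersen graph minus a vertex. Replace each vertex of the
Petersen graph by a copy of $\Gamma$, attaching its three edges to the three
vertices of degree two. The result is cubic and 3-edge-connected, so the value
$2/3$ on every edge shows that $\LP=n$.

Suppose that a spanning tree has even degree, and thus degree two, throughout
some copy. Only three edges leave the copy, so the tree passes through it in a
single spanning path. This path would extend to a Hamiltonian cycle of the
Petersen graph, which is impossible. So every copy contains an odd-degree
vertex. But a simple cycle that meets all ten copies enters each exactly once,
and it too would give a Hamiltonian cycle of the Petersen graph.

Theorem~\ref{thm:main} improves on the factor $3/2$ whenever $h<\LP/36$, but
it says nothing new when the $k$ longest edges make up most of the tree. The
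error term comes entirely from the treatment of junctions and long edges in
Section~\ref{sec:leaves}, and by Theorem~\ref{thm:path} it is not needed when
$k=2$. We therefore close with a question. Does $\OPT\le\frac23(\MST+\LP)$
hold in every metric? A positive answer would imply the four-thirds
conjecture.

\end{document}
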